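# Exact-Match Reinforcement Finetuning of Smoothed Linear Language Models Has No Plateaus Above the Guessing Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In *reinforcement finetuning (RFT)*, an input with small reward standard deviation contributes almost no gradient. Yet in experiments, *supervised finetuning (SFT)* on a few inputs can be enough for RFT to succeed. We give an explanation for linear autoregressive models whose features are arbitrary up to small independent Gaussian perturbations, assuming that the correct output is the greedy output of some model in the class. Call the *guessing rate* $G$ the best accuracy attainable without seeing the perturbations. For the exact-match reward, we prove that the objective has no plateau between $G$ and the optimum. From any model that beats $G$ by an inverse polynomial, unmodified REINFORCE reaches error $\epsilon$ in polynomial time, with no coverage assumption. As a result, SFT on $\tilde O(d/(1-G))$ random labeled inputs suffices in dimension $d$, independently of $\epsilon$, whereas learning from labels alone can require $\Omega(d/\epsilon)$. In the worst case, the threshold $G$ cannot be lowered, and the label count is optimal up to logarithms among all methods with polynomially many rollouts. A larger polynomial number of labels, still independent of $\epsilon$, suffices for any bounded reward that prefers the correct output by a fixed gap.

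## 1 Introduction

Language models are often adapted in two phases. *Supervised finetuning (SFT)* fits labeled outputs, and *reinforcement finetuning (RFT)* then maximizes a reward by policy gradient. Razin et al. (2024) identified a reason for the first phase: the expected RFT gradient of an input vanishes with its reward standard deviation, however suboptimal the reward is. They also observed that the first phase can be very cheap. On one dataset, SFT on 1% of the inputs let RFT recover 96% of the reward obtained after full SFT.

Existing theory gives little reason to expect this. A short SFT phase may leave many inputs on which the model is confidently wrong, and these have vanishing gradients. RFT can also create such inputs as it runs (Huang et al., 2026). General guarantees therefore assume *coverage*: the initial model must already give noticeable probability to the correct output on almost all inputs. Mousavi-Hosseini and Erdogdu (2026) showed that, for linear autoregressive models, obtaining such coverage can take as many labels as solving the task by SFT alone. They call this the base model barrier.

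In this work, we ask how good a model must be for RFT to finish the job. We study linear autoregressive models through smoothed analysis (Spielman and Teng, 2004). The features may follow any bounded distribution, but they receive independent Gaussian perturbations, which may be inverse-polynomially small. The correct output is the greedy output of an unknown linear model on the perturbed features. The answer is governed by the *guessing rate* $G$, the best accuracy of a predictor that knows everything except the perturbations. This rate is exponentially small when the output involves many close decisions.

We prove that, under the exact-match reward, the population gradient cannot vanish at any reward level bounded away from $G$ and from one (Section 3). Individual inputs may still have vanishing gradients. However, an inverse-polynomial fraction of inputs always retains a noticeable reward standard deviation, and the gradients do not cancel.

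It follows that REINFORCE, with one on-policy sample per step and a constant learning rate, turns any inverse-polynomial advantage over $G$ into error $\epsilon$ in polynomial time (Section 4). It needs no regularization, exploration bonus, or curriculum. Given a stronger initialization that is still independent of $\epsilon$, the same holds for every bounded reward under which the correct output is best by a fixed gap.

Lastly, we determine the cost of the SFT phase (Section 5). For the exact-match reward in dimension $d$, about $d/(1-G)$ random labeled inputs suffice for every target error. There are tasks on which every method with polynomially many rollouts needs this many up to logarithms, and on which labels alone must number $\Omega(d/\epsilon)$. Thus, in this setting, the fraction of labels that RFT needs relative to SFT tends to zero with the target error.

**Related work:** Appendix A compares our results with earlier guarantees and credits the techniques that we use.

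## 2 Preliminaries: Finetuning with Smoothed Features

Let $\mathcal X$ be a vocabulary of $K\ge2$ tokens. Outputs are sequences $\mathbf y\in\mathcal X^L$, and a *prefix* is a sequence $\nu$ of length less than $L$. We identify an input $\mathbf x$ with its features: a vector $\mathbf x(\nu,a)\in\mathbb R^d$ for each prefix $\nu$ and next token $a$. The model with parameters $\theta\in\mathbb R^d$ is
$$
p_\theta(\mathbf y|\mathbf x)=\prod_{l=1}^L\frac{\exp\langle\theta,\mathbf x(\mathbf y_{<l},y_l)\rangle}{\sum_{a\in\mathcal X}\exp\langle\theta,\mathbf x(\mathbf y_{<l},a)\rangle}.
$$

**Smoothed inputs:** A *template* $\phi$ is any collection of vectors $\phi(\nu,a)$ of norm at most one. Let $\mathcal D$ be an arbitrary distribution over templates, and let $\sigma\in(0,1]$. An input is generated by
$$
\mathbf x(\nu,a)=\phi(\nu,a)+\sigma\,\xi(\nu,a),\qquad \phi\sim\mathcal D,\qquad \xi(\nu,a)\sim\mathcal N(0,I_d)\text{ independently}.
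$$
For an unknown unit vector $\theta^*$, let $a^*(\nu):=\arg\max_a\langle\theta^*,\mathbf x(\nu,a)\rangle$, which is unique almost surely. The *correct output* $\mathbf y^*(\mathbf x)$ is defined by $y_l^*=a^*(\mathbf y^*_{<l})$. The accuracy on a template and the overall accuracy are
$$
A_\phi(\theta):=\mathbb E\big[p_\theta(\mathbf y^*(\mathbf x)|\mathbf x)\,\big|\,\phi\big],\qquad A(\theta):=\mathbb E_{\phi\sim\mathcal D}[A_\phi(\theta)].
$$
All of our results are in this setting.

**Supervised finetuning (SFT):** Given $m$ independent inputs and their correct outputs, SFT runs gradient descent from pretrained parameters $\theta_{\rm pre}$ on
$$
\mathcal L(\theta):=-\frac1m\sum_{i=1}^m\ln p_\theta(\mathbf y^*(\mathbf x_i)|\mathbf x_i).
$$

**Reinforcement finetuning (RFT):** For a reward $r(\mathbf x,\mathbf y)\in[0,1]$, let $V(\mathbf x;\theta):=\mathbb E_{\mathbf y\sim p_\theta(\cdot|\mathbf x)}[r(\mathbf x,\mathbf y)]$ and $V(\theta):=\mathbb E_{\mathbf x}[V(\mathbf x;\theta)]$. At each step, REINFORCE (Williams, 1992) draws a fresh input $\mathbf x_t$ and one rollout $\mathbf y_t\sim p_{\theta_t}(\cdot|\mathbf x_t)$, and sets
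$$
\theta_{t+1}=\theta_t+\eta\,r(\mathbf x_t,\mathbf y_t)\nabla\ln p_{\theta_t}(\mathbf y_t|\mathbf x_t).
$$
The *exact-match reward* is $\mathbb 1[\mathbf y=\mathbf y^*(\mathbf x)]$, for which $V=A$. A reward has *gap* $\Delta>0$ if $r(\mathbf x,\mathbf y^*(\mathbf x))\ge r(\mathbf x,\mathbf y)+\Delta$ whenever $\mathbf y\ne\mathbf y^*(\mathbf x)$.

**Guessing rate:** Define
$$
G_\phi:=\max_{\mathbf y}\Pr[\mathbf y^*(\mathbf x)=\mathbf y\,|\,\phi],\qquad G:=\mathbb E_{\phi\sim\mathcal D}[G_\phi]<1.
$$
To interpret $G$, call a prefix a *near tie* if the two largest scores $\langle\theta^*,\phi(\nu,a)\rangle$ differ by at most $\sigma$. At a near tie, each token is correct with probability at most $\Pr[\mathcal N(0,2)\le1]<0.77$. Hence $G_\phi\le0.77^k$ if every output passes through $k$ near ties. A single near tie per output already bounds $G$ away from one. Conversely, $G$ is close to one if all margins greatly exceed $\sigma$.

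We write $R(\theta):=\max\{1,\|\theta\|\}$. All polynomial bounds have absolute degrees and coefficients.

## 3 Reward Above the Guessing Rate Rules Out Vanishing Gradients

Theorem 1 of Razin et al. (2024) bounds the gradient of a single input from above by a power of its reward standard deviation. Our main result gives lower bounds on both quantities over the population.

**Theorem 1.** *Consider the exact-match reward, and let $\theta$ satisfy $\delta:=V(\theta)-G>0$. Then*
$$
\mathbb E_{\mathbf x}\Big[\mathrm{STD}_{\mathbf y\sim p_\theta(\cdot|\mathbf x)}[r(\mathbf x,\mathbf y)]^2\Big]\ge\frac{\delta^6}{6K^6L^6R(\theta)}
$$
*and*
$$
\|\nabla V(\theta)\|\ge\frac{\sigma^2\delta^7}{180K^9L^8R(\theta)}\,\big(1-V(\theta)\big).
$$

*Proof sketch (full proof in Appendix B.2).* On a given template, successes on any single output contribute at most $G_\phi$ to the accuracy. A model that does better must therefore reach a *fork*: a prefix at which two different tokens each lead to success with noticeable probability. At a fork, a correlation inequality shows that the two tokens often dominate the others simultaneously. Because the perturbation is Gaussian, the model is then undecided between them with noticeable probability. This produces reward variance and a gradient component along $\theta^*$. No input or prefix contributes negatively along $\theta^*$, so this component survives averaging. ∎

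The bounds do not depend on the dimension or on the number $K^L$ of outputs. They also involve no lower bound on the probability of the correct output for individual inputs. Such a quantity appears in the usual gradient domination inequalities (Mei et al., 2020), and it can collapse during training. Here its role is played by $V(\theta)-G$, which gradient ascent increases.

## 4 Reinforcement Finetuning Reaches Optimal Reward in Polynomial Time

### 4.1 The Exact-Match Reward

**Theorem 2.** *Consider the exact-match reward. Let $\delta,\epsilon,\zeta\in(0,1)$, and suppose that $V(\theta_0)\ge G+\delta$. There are a learning rate $\eta$ and a number of steps*
$$
T\le\mathrm{poly}\big(d,K,L,R(\theta_0),1/\sigma,1/\delta,1/\epsilon,1/\zeta\big),
$$
*both determined by the listed quantities, such that REINFORCE satisfies, with probability at least $1-\zeta$,*
$$
A_\phi(\theta_T)\ge1-\epsilon\quad\text{for every template }\phi.
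$$
*In particular, $V(\theta_T)\ge1-\epsilon$.*

*Proof sketch (full proof in Appendix B.3).* With a small learning rate, the reward is nearly monotone and so stays above $G$. By Theorem 1, the gradient can then vanish prematurely only through growth of $\|\theta\|$. We show that the radial component of the gradient is $O(\|\theta\|^{-2})$, while the full gradient is $\Omega(\|\theta\|^{-1})$. The reward is therefore maximized before the norm becomes too large. High accuracy forces $\theta$ to align with $\theta^*$, which gives the guarantee on every template. ∎

The conclusion covers templates whose initial accuracy and reward standard deviation are exponentially small, and also templates outside the support of $\mathcal D$. RFT thus solves inputs that no polynomial amount of sampling from the initial model would solve.

Theorem 2 also makes the reward standard deviation a sufficient criterion for success. The reward variance of an input is at most its expected reward. So if the mean initial variance $v$ is at least $2G$, the theorem applies with $\delta=v/2$. Earlier work established the other direction, that small variance forces slow optimization (Razin et al., 2024; 2025).

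### 4.2 General Rewards

Similarity scores and learned reward models give partial credit to incorrect outputs, which can push the gradient away from $\theta^*$. Above a fixed level of accuracy, this does not prevent convergence.

**Theorem 3.** *Consider any reward with values in $[0,1]$ and gap $\Delta$. Define*
$$
\chi:=\frac\sigma{36}\Big(\frac{1-G}{2KL}\Big)^7,\qquad\epsilon_0:=\frac{\Delta^2\chi^2\sigma^2}{1600K^4L^2}.
$$
*If $A(\theta_0)\ge1-\epsilon_0$, then the guarantee on $A_\phi(\theta_T)$ in Theorem 2 holds for all $\epsilon,\zeta\in(0,1)$, with $1/\epsilon_0$ in place of $1/\delta$.*

*Proof sketch (full proof in Appendix B.4).* The useful part of the gradient comes from a single close decision along the correct output. It is of first order in the misalignment between $\theta$ and $\theta^*$. Every harmful term requires an additional error or an additional close decision, and so is of second order. ∎

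Apart from the gap, the rewards of incorrect outputs are arbitrary. They may even depend adversarially on the perturbations.

## 5 The Number of Labels Needed Before Reinforcement Finetuning

### 5.1 A Number Independent of the Target Error Suffices

By Section 4, SFT only has to carry the model across a fixed threshold.

**Theorem 4.** *Let $\theta_{\rm pre}$ be arbitrary, let $\epsilon,\zeta\in(0,1)$, and set $\iota:=C\ln\big(2mdKLR(\theta_{\rm pre})/(\sigma\zeta)\big)$ for a sufficiently large absolute constant $C$. Suppose that $m\ge d\iota/h$, where either:*

1. *the reward is exact-match and $0<h\le\frac12\ln(1/G)$; or*
2. *the reward has gap $\Delta$ and $h=\epsilon_0$.*

*Then, with suitable learning rates, SFT on $m$ labeled inputs followed by REINFORCE achieves $A_\phi\ge1-\epsilon$ for every template, with probability at least $1-2\zeta$. The total number of steps is*
$$
\mathrm{poly}\big(e^h,1/h,m,d,K,L,R(\theta_{\rm pre}),1/\sigma,1/\epsilon,1/\zeta\big).
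$$

The proof is in Appendix B.5. For the exact-match reward, the choice $h=(1-G)/2$ gives polynomial time with $\tilde O(d/(1-G))$ labels. When $G$ is small, larger values of $h$ trade labels for rollouts.

### 5.2 The Label Count and the Threshold Are Nearly Optimal

We allow any learner that knows $\mathcal D$ and $\sigma$, receives $m$ random labeled inputs, and makes $T$ reward queries. Each query submits an arbitrary output for a fresh or previously seen input and reveals its exact-match reward. The learner may return any randomized predictor. Its *error* is the probability of an incorrect output on a fresh input, averaged over training.

**Theorem 5.** *Let $K=2$, $d\ge250$, $L\ge1$, and $\kappa,\sigma\in(0,1]$. There is a family of tasks with a common $\mathcal D$, each satisfying $1-G\ge\kappa/2$, with the following properties. In parts 1 and 2, assume that either $\kappa=1$ or $(m+T)Le^{-1/(4\sigma^2)}\le0.1$.*

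1. *If $T\ge1$, $\;12\ln(10T)\le\min\{L,d/4\}$, and $m\le d/(12000\,\kappa\ln(10T))$, then every learner has error at least $\kappa/2$ on some task.*
2. *If $T=0$, $\;0<\epsilon\le\kappa/100$, and $m\le d/(10^5\epsilon)$, then every learner has error at least $2\epsilon$ on some task.*
3. *A fixed $\theta_0$ of norm $\sigma^{-2}$ satisfies $A(\theta_0)\ge G-2^{-L}-2Le^{-1/(4\sigma^2)}$ on every task.*

The proof is in Appendix B.6. Part 1 shows that $d/(1-G)$ labels are necessary, up to logarithms, with polynomially many rollouts. For $\kappa=1$, where $G=2^{-L}$, it also matches the trade-off in Theorem 4: within the stated range, $m\ln T$ must be of order $d$ at least.

Part 2 shows that the saving is due to RFT. Labels alone must number $\Omega(d/\epsilon)$, whereas taking $\zeta=\epsilon$ in Theorem 4 costs only a logarithmic factor.

Parts 1 and 3 together show that the threshold cannot be lowered. Take $m=0$, $L=d$, and $\sigma=1/d$. Then $\theta_0$ falls short of $G$ by at most $e^{-\Omega(d)}$, yet every method started from it needs $e^{\Omega(d)}$ rollouts to reach error below $\kappa/2$ on all tasks in the family.

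## 6 Conclusion

For smoothed linear autoregressive models with a realizable exact-match reward, vanishing gradients obstruct only the start of RFT. Once a model noticeably beats the guessing rate, some inputs always supply a useful gradient, and the shared parameters carry the improvement to all others. The SFT phase therefore has a limited task, whose cost does not grow with the desired accuracy.

### 6.1 Limitations and Future Work

Our features are fixed, the optimal output is unique, and the perturbations are isotropic and independent across prefixes and tokens. The hidden states of a transformer need not satisfy these conditions. The results offer a mechanism for the observed efficiency of short SFT phases, but we have not tested it experimentally.

The polynomials have high degree, and we have not optimized them. The label saving disappears when $1-G$ is below the target error. For general rewards, we do not know the best threshold or label count. Extending the analysis to learned features and to verifiers that accept many outputs remains open.

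## A Related Work

**Convergence of policy gradient:** Classical guarantees concern tabular policies or depend on distribution mismatch and approximation conditions (Mei et al., 2020; Agarwal et al., 2021). For language models, coverage plays the corresponding role (Foster et al., 2025; Chen et al., 2025). Huang et al. (2026) show that REINFORCE can destroy coverage, and they prove convergence for methods with reference resets under an initial coverage condition.

The closest work is Mousavi-Hosseini and Erdogdu (2026). They use the same model class and exact-match reward, with a margin $\gamma$ in place of smoothing. Their guarantees depend on a lower quantile of the initial probability of the correct output. They show that order $1/(\gamma^2\epsilon)$ labels can be needed to make this quantile nontrivial. Theorem 2 requires only that the *mean* of this probability exceed $G$.

**Going beyond the initial model:** Rajaraman et al. (2026a) obtain $\tilde O(d)$ demonstrations by choosing which inputs to label and boosting final-answer accuracy. Our labeled inputs are random, and accuracy refers to the whole output. Rajaraman et al. (2026b) expand coverage through a compositional curriculum. Ran-Milo et al. (2026) analyze a transformer on a specific task with simple training examples. Patel et al. (2023; 2026) study high-dimensional dynamics for centered Gaussian features, close to our zero template with $K=2$. The latter work finds that SFT shortens the initial plateau. We are not aware of an earlier polynomial-time guarantee for unmodified REINFORCE that holds without coverage for arbitrary smoothed autoregressive features.

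**Techniques:** Perturbed inputs are known to help the perceptron (Blum and Dunagan, 2002) and greedy linear bandit algorithms (Kannan et al., 2018). Measuring progress along $\theta^*$ goes back to Novikoff (1962). Diakonikolas et al. (2020) show that stationary points of a sigmoid loss are close to the target halfspace under well-spread input distributions. Our distributions may instead consist of widely separated clusters, which is why a threshold appears. The SFT estimate in Appendix B.5 is a standard likelihood and covering argument, related to the coverage bounds of Chen et al. (2025). Part 2 of Theorem 5 is a sequence analogue of the bound of Long (1995).

## B Deferred Proofs

Let $\theta_\perp$ be the component of $\theta$ orthogonal to $\theta^*$. We write $R=R(\theta)$ and measure misalignment by
$$
\omega=\omega(\theta):=\max\{1,\|\theta_\perp\|\}/R\in(0,1].
$$
At a fixed prefix $\nu$, we abbreviate
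$$
\mathbf x_a=\mathbf x(\nu,a),\quad s_a=\langle\theta,\mathbf x_a\rangle,\quad s_a^*=\langle\theta^*,\mathbf x_a\rangle,\quad\pi_a=e^{s_a}\Big/\sum\nolimits_be^{s_b},\quad a^*=a^*(\nu).
$$
Given the template, these variables are independent across prefixes. Let $\psi(s)=1/(1+e^{-s})$, so that $\psi'=\psi(1-\psi)\le\min\{1/4,e^{-|s|}\}$. Gaussian moments justify all differentiation under expectations.

We use the inequality of Harris (1960): two bounded functions of independent real variables have nonnegative covariance if both are coordinatewise nondecreasing, or both are coordinatewise nonincreasing.

### B.1 Auxiliary Lemmas

**Lemma 1.** *Let $\mathbf v\sim\mathcal N(\mu,\tau^2I_d)$ with $\|\mu\|\le2$ and $\sigma\le\tau\le\sqrt2\sigma$. Set $S=\langle\theta,\mathbf v\rangle$ and $S^*=\langle\theta^*,\mathbf v\rangle$.*

*(a) $\mathbb E[e^{-|S|/2}]\le2/(\sigma R)$.*

*(b) $\mathbb E[|S^*|e^{-|S|/2}]\le10\omega/(\sigma R)$.*

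*(c) If $\langle\theta,\theta^*\rangle\ge0$, then $\mathbb E[\mathbb 1[S^*>0]\min\{1,e^{-S}\}]\le5\omega/\sigma$.*

*(d) If $\mathbb E[\psi(S)]\in[\lambda,1-\lambda]$ for some $\lambda>0$, then $\mathbb E[\psi'(S)]\ge\lambda/(6R)$ and $\mathbb E[|S^*|\psi'(S)]\ge\sigma\lambda^2\omega/(36R)$.*

*Proof.* The projection of $\mathbf v$ on any unit vector has density at most $1/(2\sigma)$ and mean absolute value at most $3$. If $\|\theta\|\le1$, then $\omega=R=1$ and (a)–(c) are immediate. Otherwise, let $\alpha$ be the angle between $\theta$ and $\theta^*$, so that $\omega=\max\{1/R,\sin\alpha\}$.

(a) The density of $S$ is at most $1/(2\sigma R)$, and $\int e^{-|s|/2}ds=4$.

(b) Write $S^*=\cos\alpha\cdot S/R+\sin\alpha\cdot W$, where $W$ is a unit projection independent of $S$. Since $\int|s|e^{-|s|/2}ds=8$, the expectation is at most $4/(\sigma R^2)+6\sin\alpha/(\sigma R)$.

(c) By (a), the expectation is at most $2/(\sigma R)+\Pr[S^*>0\ge S]$. If $\sin\alpha>1/2$, this probability is at most $2\omega$. Otherwise $\cos\alpha\ge1/2$. Write $S/R=\cos\alpha\cdot S^*+\sin\alpha\cdot W'$, with $W'$ a unit projection independent of $S^*$. The event implies $0<S^*\le2\sin\alpha\,|W'|$, which has probability at most $3\omega/\sigma$.

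(d) Let $\theta$ be arbitrary, let $M=\mathbb E[\psi'(S)]$, and let $\tilde S$ be an independent copy of $S$. We use the Gaussian rotation argument of Pisier (1986). For independent standard normals $Z,\tilde Z$, the path
$$
S_u=\mathbb E[S]+\tau\|\theta\|(Z\cos u+\tilde Z\sin u),\qquad u\in[0,\pi/2],
$$
joins $S$ to $\tilde S$. Each $S_u$ is distributed as $S$ and is independent of $dS_u/du$. Integrating along the path gives $\mathbb E|\psi(S)-\psi(\tilde S)|\le\sqrt{\pi/2}\,\tau\|\theta\|M$. Hence
$$
\lambda/2\le\mathbb E[\psi(S)(1-\psi(\tilde S))]\le M+\mathbb E|\psi(S)-\psi(\tilde S)|\le3RM,
$$
which is the first claim.

If $\|\theta_\perp\|>1$, then given $S$, the variable $S^*$ is Gaussian with standard deviation $\tau\omega$. Therefore $\mathbb E[|S^*|\psi'(S)]\ge\sigma\omega M/2$. Otherwise $\omega=1/R$. Using $\Pr[|S^*|<u]\le u/\sigma$ with $u=2\sigma M$, we get
$$
\mathbb E[|S^*|\psi'(S)]\ge u\big(M-u/(4\sigma)\big)=\sigma M^2.
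$$
In both cases, the second claim follows from the first. ∎

**Lemma 2.** *Suppose $\langle\theta,\theta^*\rangle\ge0$. For any template and starting prefix, the probability that the model ever deviates from $a^*$, averaged over perturbations, is at most $e_\theta:=5K^2L\omega/\sigma$. In particular, $1-A_\phi(\theta)\le e_\theta$.*

*Proof.* The probability of deviating at a given prefix is at most
$$
\sum_{a\ne b}\mathbb E\big[\mathbb 1[s_a^*>s_b^*]\min\{1,e^{-(s_a-s_b)}\}\big]\le5K^2\omega/\sigma,
$$
by Lemma 1(c) with $\mathbf v=\mathbf x_a-\mathbf x_b$. Reaching a prefix is independent of the perturbations at that prefix. A union bound over positions completes the proof. ∎

For a fixed template, define $j(\nu,a):=\mathbb E[\mathbb 1[a^*=a]\,\pi_a]$. This is the probability that $a$ is both correct and chosen at $\nu$.

**Lemma 3 (forks).** *Suppose $\langle\theta,\theta^*\rangle\ge0$ and $j(\nu,a),j(\nu,b)\ge\lambda>0$ for two tokens $a\ne b$. Let $I=\mathbb 1[a^*\in\{a,b\}]$. Then*
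$$
\mathbb E[I\pi_a\pi_b]\ge\frac{\lambda^5}{6R},\qquad\mathbb E\big[I\pi_a\pi_b|s_a^*-s_b^*|\big]\ge\frac{\sigma\lambda^6\omega}{36R}.
$$

*Proof.* Let $M=\max_{c\ne a,b}s_c^*$ and $Z=\sum_{c\ne a,b}e^{s_c}$, with $M=-\infty$ and $Z=0$ if $K=2$. Define
$$
F(\mathbf u):=\mathbb 1[\langle\theta^*,\mathbf u\rangle>M]\,\frac{e^{\langle\theta,\mathbf u\rangle}}{e^{\langle\theta,\mathbf u\rangle}+Z},\qquad\bar{\mathbf x}:=\frac{\mathbf x_a+\mathbf x_b}2.
$$
Each factor of $F$ is a monotone $[0,1]$-valued function of a linear form. Thus $F(\bar{\mathbf x})\ge F(\mathbf x_a)F(\mathbf x_b)$. Also, $F(\mathbf x_a)\ge\mathbb 1[a^*=a]\pi_a$, and likewise for $b$.

Given $(M,Z)$, the variables $F(\mathbf x_a)$ and $F(\mathbf x_b)$ are independent, and their conditional means are nonincreasing in $M$ and $Z$. Because $\langle\theta,\theta^*\rangle\ge0$, both $M$ and $Z$ are nondecreasing in the independent variables $\langle\theta^*,\xi(\nu,c)\rangle$ and $\langle\theta_\perp,\xi(\nu,c)\rangle$, for $c\ne a,b$. Harris's inequality gives $\mathbb E[F(\bar{\mathbf x})]\ge\lambda^2$, and so $\mathbb E[F(\bar{\mathbf x})^2]\ge\lambda^4$.

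Let $\mathbf v=\mathbf x_a-\mathbf x_b$, with $S,S^*$ as in Lemma 1. We have $\pi_a\pi_b=(\pi_a+\pi_b)^2\psi'(S)$ and $I(\pi_a+\pi_b)\ge F(\bar{\mathbf x})$. Therefore
$$
I\pi_a\pi_b\ge F(\bar{\mathbf x})^2\,\psi'(S).
$$
The Gaussian vector $\mathbf v$ is independent of $(\bar{\mathbf x},M,Z)$. Finally, $\psi(S)\ge\pi_a$ and $1-\psi(S)\ge\pi_b$, so $\mathbb E[\psi(S)]\in[\lambda,1-\lambda]$. Both claims follow from Lemma 1(d). ∎

### B.2 Proof of Theorem 1

Fix a template. Independence across prefixes gives
$$
A_\phi(\theta)=\sum_{\mathbf y}\prod_{l=1}^Lj(\mathbf y_{<l},y_l).\tag{1}
$$

**Beating the guessing rate requires positive alignment.** Suppose $\langle\theta,\theta^*\rangle\le0$, and consider the independent variables $s_a^*$ and $-s_c^*$, for $c\ne a$. The indicator $\mathbb 1[a^*=a]$ is nondecreasing in them, and the conditional mean of $\pi_a$ is nonincreasing. Harris's inequality gives $j(\nu,a)\le\Pr[a^*=a]\,\mathbb E[\pi_a]$. Substituting into (1),
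$$
A_\phi(\theta)\le\sum_{\mathbf y}\Pr[\mathbf y^*=\mathbf y\,|\,\phi]\;\mathbb E[p_\theta(\mathbf y|\mathbf x)\,|\,\phi]\le G_\phi.
$$
This holds for every template. Hence $A(\theta)>G$ implies $\langle\theta,\theta^*\rangle>0$, which we may now assume.

**Locating a fork.** Let $\delta_\phi=\max\{A_\phi(\theta)-G_\phi,0\}$ and $\lambda=\delta_\phi/(KL)$, and suppose $\delta_\phi>0$. Let $J(\nu)$ be the part of the sum in (1) over outputs extending $\nu$. Then $J$ equals $A_\phi(\theta)$ at the empty prefix, is at most $G_\phi$ at each complete output, and satisfies $J(\nu)=\sum_aJ(\nu a)$.

Start at the empty prefix and repeatedly append the token that maximizes $J$. In one of the $L$ steps, $J$ drops by at least $\delta_\phi/L$. At that prefix $\nu$, two distinct tokens satisfy $J(\nu a)\ge J(\nu b)\ge\lambda$.

For every prefix and token, factor $J(\nu a)=j(\nu,a)W(\nu,a)$. Here $W(\nu,a)\in[0,1]$ is the product of the $j$'s leading to $\nu$, times the mean probability of following $a^*$ after $\nu a$. At the prefix just found, both factors are at least $\lambda$, for both $a$ and $b$.

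**Gradient.** Differentiating (1) along $\theta^*$ yields
$$
\langle\nabla A_\phi(\theta),\theta^*\rangle=\sum_{\nu'}\sum_{c,c'}W(\nu',c)\,\mathbb E\big[\mathbb 1[a^*=c]\,\pi_c\pi_{c'}(s_c^*-s_{c'}^*)\big],
$$
where the variables inside the expectation are those at $\nu'$. Every summand is nonnegative, for every $\theta$ and $\phi$. Keep only the summands with $\nu'=\nu$ and $\{c,c'\}=\{a,b\}$. By Lemma 3, they total at least $\sigma\lambda^7\omega/(36R)$.

Since $\mathbb E[\delta_\phi]\ge A(\theta)-G$, Jensen's inequality shows that, whenever $A(\theta)\ge G+\delta$ with $\delta>0$,
$$
\langle\nabla A(\theta),\theta^*\rangle\ge\frac\sigma{36}\Big(\frac\delta{KL}\Big)^7\frac\omega R.\tag{2}
$$
Lemma 2 gives $\omega\ge\sigma(1-A(\theta))/(5K^2L)$. The gradient bound follows.

**Variance.** The reward variance of an input is $f(1-f)$, where $f=p_\theta(\mathbf y^*|\mathbf x)$. If $\mathbf y^*$ extends $\nu a$, then $1-f\ge\pi_b$, and symmetrically for $\nu b$. By independence across prefixes and Lemma 3,
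$$
\mathbb E[f(1-f)\,|\,\phi]\ge\min\{W(\nu,a),W(\nu,b)\}\,\mathbb E[I\pi_a\pi_b]\ge\frac{\lambda^6}{6R}.
$$
Jensen's inequality over $\phi$ completes the proof. ∎

### B.3 Proof of Theorem 2

We first show that average accuracy controls the accuracy on every template.

**Lemma 4.** *If $A(\theta)\ge G+\delta$ with $\delta>0$, then for every template $\phi$,*
$$
\omega\le\frac{144}\sigma\Big(\frac{KL}\delta\Big)^7(1-A(\theta)),\qquad1-A_\phi(\theta)\le\frac{720K^9L^8}{\sigma^2\delta^7}(1-A(\theta)).
$$

*Proof.* Consider $\theta+u\theta^*$ for $u\in[0,R]$. Along this segment, $A$ is nondecreasing, $\theta_\perp$ is fixed, and $R(\theta+u\theta^*)\le2R$. The ratio $\omega(\cdot)/R(\cdot)$ is therefore at least $\omega/(4R)$. Integrating (2) gives $1-A(\theta)\ge\sigma(\delta/(KL))^7\omega/144$. The second claim follows from Lemma 2. ∎

The remaining estimates hold for any reward in $[0,1]$. Let $Q(\nu)$ be the expected reward on input $\mathbf x$ when the model continues from $\nu$. The policy gradient formula, with each covariance written as a sum over unordered pairs of tokens, reads
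$$
\nabla V(\mathbf x;\theta)=\sum_\nu p_\theta(\nu|\mathbf x)\sum_{\{a,b\}}\pi_a\pi_b\big(Q(\nu a)-Q(\nu b)\big)(\mathbf x_a-\mathbf x_b).\tag{3}
$$
Given the template, $p_\theta(\nu|\mathbf x)$ is independent of the perturbations at $\nu$. Also $\sum_\nu p_\theta(\nu|\mathbf x)=L$ and $\pi_a\pi_b|s_a-s_b|\le e^{-|s_a-s_b|/2}$. Lemma 1(a) thus gives
$$
|\langle\nabla V(\theta),\theta\rangle|\le\frac{K^2L}{\sigma R}.\tag{4}
$$

Let $\Gamma=KL(1+d)$. Given $\mathbf x$, the score $\nabla\ln p_\theta(\mathbf y|\mathbf x)$ is a sum of $L$ martingale differences. Their conditional covariances sum to $-\nabla^2\ln p_\theta(\mathbf y|\mathbf x)$, and each has trace at most $\sum_a\|\mathbf x(\mathbf y_{<l},a)\|^2$. Hence the REINFORCE direction $g=r\nabla\ln p_\theta$ satisfies $\mathbb E\|g\|^2\le\Gamma$. Likewise,
$$
\|\nabla^2V\|=\big\|\mathbb E\big[r\,(\nabla\ln p_\theta\nabla\ln p_\theta^\top+\nabla^2\ln p_\theta)\big]\big\|\le2\Gamma.
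$$

**Lemma 5.** *Let $V^*=\mathbb E[\max_{\mathbf y}r(\mathbf x,\mathbf y)]$, $\gamma>0$, and $\epsilon,\zeta\in(0,1)$. Suppose that $\|\nabla V(\theta)\|\ge\gamma/R(\theta)$ whenever $V(\theta_0)-\epsilon/2\le V(\theta)\le V^*-\epsilon/2$. Set*
$$
B=\max\Big\{R(\theta_0),\frac{32K^2L}{\sigma\gamma^2\zeta}\Big\},\quad\rho=\frac{8B^2}{\gamma^2},\quad T=\Big\lceil\frac{512\Gamma^2\rho^2}{\epsilon^2\zeta}\Big\rceil,\quad\eta=\frac\rho T.
$$
*Then $V(\theta_T)\ge V^*-\epsilon$ with probability at least $1-\zeta$.*

*Proof.* Write $\nabla_t=\nabla V(\theta_t)$. Smoothness gives
$$
V(\theta_{t+1})-V(\theta_t)\ge\eta\|\nabla_t\|^2+\eta\langle\nabla_t,g_t-\nabla_t\rangle-\Gamma\eta^2\|g_t\|^2.
$$
The middle terms form a martingale with final second moment at most $\Gamma^2\rho^2/T$. By Doob's inequality, its absolute value stays below $\epsilon/8$ except with probability $\zeta/8$. By Markov's inequality, $\Gamma\eta^2\sum_t\|g_t\|^2\le\epsilon/4$ except with probability $\zeta/128$. On these events, for all $t\le t'\le T$,
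$$
V(\theta_{t'})-V(\theta_t)\ge\eta\sum_{i=t}^{t'-1}\|\nabla_i\|^2-\epsilon/2.\tag{5}
$$

To control the norm, let $\Phi(\theta)=\max\{\|\theta\|-B,0\}^2$, whose gradient is $2$-Lipschitz. By (4), $\langle\nabla\Phi,\nabla V\rangle\le2K^2L/(\sigma B)$. Thus the conditional expected increase of $\Phi$ in one step is at most
$$
q:=\frac{2\eta K^2L}{\sigma B}+\eta^2\Gamma,
$$
and $\Phi(\theta_t)+(T-t)q$ is a nonnegative supermartingale. Its maximal inequality gives
$$
\Pr\big[\max\nolimits_{t\le T}\|\theta_t\|>2B\big]\le Tq/B^2\le\zeta/2+\zeta/512.
$$

So with probability at least $1-\zeta$, inequality (5) holds and all iterates have norm at most $2B$. By (5), the reward never falls below $V(\theta_0)-\epsilon/2$. If it also never exceeded $V^*-\epsilon/2$, then (5) would give
$$
V(\theta_T)-V(\theta_0)\ge\frac{\rho\gamma^2}{4B^2}-\frac\epsilon2>1,
$$
which is impossible. Some iterate therefore has reward above $V^*-\epsilon/2$. Applying (5) from that iterate proves the claim. ∎

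To prove Theorem 2, set $\epsilon'=\epsilon\sigma^2(\delta/2)^7/(720K^9L^8)$, which is at most $\delta/2$. By Theorem 1, Lemma 5 applies with error $\epsilon'$ and
$$
\gamma=\frac{\sigma^2(\delta/2)^7\epsilon'}{360K^9L^8}.
$$
It yields $A(\theta_T)\ge1-\epsilon'\ge G+\delta/2$. Lemma 4 then gives $A_\phi(\theta_T)\ge1-\epsilon$ for every $\phi$. ∎

### B.4 Proof of Theorem 3

The gap condition implies
$$
\Delta(1-A(\theta))\le V^*-V(\theta)\le1-A(\theta).\tag{6}
$$
We claim that, if $\langle\theta,\theta^*\rangle\ge0$,
$$
\langle\nabla V(\theta),\theta^*\rangle\ge\Delta\langle\nabla A(\theta),\theta^*\rangle-\frac{100K^4L^2\omega^2}{\sigma^2R}.\tag{7}
$$
Fix a template. By Lemma 1(b), at each prefix,
$$
\sum_{\{a,b\}}\mathbb E\big[\pi_a\pi_b|s_a^*-s_b^*|\big]\le u:=\frac{5K^2\omega}{\sigma R}.
$$
Take the inner product of (3) with $\theta^*$, and divide the terms into three groups.

*(i) $\nu$ is not a prefix of $\mathbf y^*$.* This event and $p_\theta(\nu|\mathbf x)$ are determined by the perturbations before $\nu$. By Lemma 2, such prefixes have expected total probability at most $e_\theta$ at each length. These terms contribute at least $-Le_\theta u$ in expectation.

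*(ii) $\nu$ is a prefix of $\mathbf y^*$, and $a^*=c\notin\{a,b\}$.* The vectors $\mathbf v=\mathbf x_a-\mathbf x_b$ and $\mathbf v'=\mathbf x_c-(\mathbf x_a+\mathbf x_b)/2$ are independent, and both satisfy the assumptions of Lemma 1. With $S=\langle\theta,\mathbf v\rangle$,
$$
\pi_a\pi_b\le e^{-|S|}(\pi_a+\pi_b)\le2e^{-|S|/2}\min\{1,e^{-\langle\theta,\mathbf v'\rangle}\}.
$$
Moreover, $a^*=c$ implies $\langle\theta^*,\mathbf v'\rangle>0$. Parts (b) and (c) of Lemma 1 give
$$
\mathbb E\big[\mathbb 1[a^*=c]\,\pi_a\pi_b|s_a^*-s_b^*|\big]\le\frac{100\omega^2}{\sigma^2R}.
$$
These terms contribute at least $-50K^3L\omega^2/(\sigma^2R)$.

*(iii) $\nu$ is a prefix of $\mathbf y^*$, and one token of the pair, say $a$, is $a^*$.* Let $f$ be the probability, given $\mathbf x$, of following $a^*$ from $\nu a$ to the end. Then $Q(\nu a)\ge r(\mathbf x,\mathbf y^*)-(1-f)$ and $Q(\nu b)\le r(\mathbf x,\mathbf y^*)-\Delta$, so
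$$
Q(\nu a)-Q(\nu b)\ge\Delta f-(1-f).
$$
This difference is multiplied by $s_a^*-s_b^*\ge0$. The parts containing $\Delta f$ sum to $\Delta\langle\nabla A_\phi(\theta),\theta^*\rangle$, by (3) for the exact-match reward. The variable $f$ depends only on perturbations at $\nu a$ and its extensions, and $\mathbb E[1-f]\le e_\theta$. The remaining parts therefore contribute at least $-Le_\theta u$.

Adding the three bounds and averaging over templates proves (7).

Now suppose $V^*-V(\theta)\le2\epsilon_0$. By (6), $1-A(\theta)\le2\epsilon_0/\Delta\le(1-G)/2$. In particular, $A(\theta)>G$ and so $\langle\theta,\theta^*\rangle>0$. Inequality (2) and Lemma 4, with $\delta=(1-G)/2$, give
$$
\langle\nabla A(\theta),\theta^*\rangle\ge\frac{\chi\omega}R,\qquad\omega\le\frac{8\epsilon_0}{\Delta\chi}=\frac{\Delta\chi\sigma^2}{200K^4L^2}.
$$
Substituting into (7), and then using Lemma 2 and (6),
$$
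\|\nabla V(\theta)\|\ge\frac{\Delta\chi\omega}{2R}\ge\frac{\Delta\chi\sigma}{10K^2LR}\big(V^*-V(\theta)\big).
$$
Since $V^*-V(\theta_0)\le\epsilon_0$, Lemma 5 applies for any error $\epsilon'\le\epsilon_0$, with $\gamma=\Delta\chi\sigma\epsilon'/(20K^2L)$. Take $\epsilon'=\epsilon\epsilon_0$. Then (6) and Lemma 4 give, for every template,
$$
1-A_\phi(\theta_T)\le\frac{20K^2L}{\sigma\chi}\cdot\frac{\epsilon\epsilon_0}\Delta\le\epsilon.\qquad∎
$$

### B.5 Proof of Theorem 4

We show that, with probability at least $1-\zeta$, SFT returns parameters of polynomial norm and accuracy at least $e^{-d\iota/m}$.

**Optimization.** For the $i$th labeled input, let $\Psi_i=L+\sum_{l,a}\|\mathbf x_i(\mathbf y^*_{<l},a)\|^2$. Its loss is convex, $\Psi_i$-smooth, and $\Psi_i$-Lipschitz, and $\mathbb E[\Psi_i]\le2\Gamma$. Except with probability $\zeta/3$, the average of the $\Psi_i$ is at most $\Lambda:=6\Gamma/\zeta$.

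Let $u=\zeta\sigma/(3mK^2L)$. Each score difference satisfies $\Pr[|s_a^*-s_b^*|<u]\le u/\sigma$. So, except with probability $\zeta/3$, all such differences along the labeled outputs are at least $u$. For $\theta^\circ=u^{-1}\ln(mKL)\,\theta^*$, we then have $\mathcal L(\theta^\circ)\le1/m$.

Run gradient descent with learning rate $1/\Lambda$. By convexity and smoothness, the loss is nonincreasing and
$$
\mathcal L(\theta_{k+1})-\mathcal L(\theta^\circ)\le\tfrac\Lambda2\big(\|\theta_k-\theta^\circ\|^2-\|\theta_{k+1}-\theta^\circ\|^2\big).
$$
Set $D=\|\theta_{\rm pre}\|+\|\theta^\circ\|\ge1$ and $n=\lceil\Lambda mD^2/2\rceil$. Summing over $k<n$ gives
$$
\|\theta_n-\theta^\circ\|^2+\frac{2n}\Lambda\big(\mathcal L(\theta_n)-\mathcal L(\theta^\circ)\big)\le D^2.
$$
Consequently, $\mathcal L(\theta_n)\le2/m$ and $\|\theta_n\|\le3D$.

**Generalization.** Cover the ball of radius $3D$ by $N\le(1+12D\Lambda m)^d$ fixed sets of diameter at most $1/(\Lambda m)$. For each such set $U$, let $f_U(\mathbf x)=\inf_{\theta\in U}p_\theta(\mathbf y^*(\mathbf x)|\mathbf x)$. By Markov's inequality and a union bound, except with probability $\zeta/3$, every $U$ satisfies
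$$
\prod_{i=1}^mf_U(\mathbf x_i)\le\frac{3N}\zeta\big(\mathbb E[f_U]\big)^m.
$$
Take a set containing $\theta_n$. By the Lipschitz bound, the left side is at least $e^{-m\mathcal L(\theta_n)-1}\ge e^{-3}$. Also $\mathbb E[f_U]\le A(\theta_n)$. Therefore
$$
\ln\frac1{A(\theta_n)}\le\frac{3+\ln(3N/\zeta)}m\le\frac{d\iota}m\le h.
$$

In case 1, $A(\theta_n)-G\ge e^{-h}-e^{-2h}\ge he^{-2h}$, and Theorem 2 applies. In case 2, $A(\theta_n)\ge1-\epsilon_0$, and Theorem 3 applies. ∎

### B.6 Proof of Theorem 5

**The tasks.** With probability $\kappa$, the template is *hard*, meaning $\phi\equiv0$. Otherwise it is *easy*, with $\phi(\nu,1)=\mathbf e_1$ and $\phi(\nu,2)=-\mathbf e_1$ at all prefixes. We reveal the template of each input to the learner. The targets are
$$
\theta^*=(\cos\alpha,\ \mathbf w\sin\alpha),\qquad\alpha\in(0,1],\qquad\mathbf w\in\{\pm1/\sqrt{d-1}\}^{d-1}.
$$
On the hard template, $\mathbf y^*$ is uniform. Thus $G\le1-\kappa+\kappa2^{-L}$, and $1-G\ge\kappa/2$. On the easy template, $s_1^*-s_2^*$ has mean at least $1$ and variance $2\sigma^2$. Hence $\mathbf y^*=(1,\dots,1)$ except with probability $Le^{-1/(4\sigma^2)}$.

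**Part 3.** Take $\theta_0=\mathbf e_1/\sigma^2$. At each prefix of the easy template, $\mathbb E[\pi_2]\le\mathbb E[e^{s_2-s_1}]=e^{-1/\sigma^2}$. Therefore $A(\theta_0)\ge1-\kappa-2Le^{-1/(4\sigma^2)}$, which proves the claim.

**Information in the labels.** For parts 1 and 2, draw $\mathbf w$ uniformly, and fix $\alpha$ with
$$
\alpha\kappa mL\le d/1000.\tag{8}
$$
It suffices to bound the error averaged over $\mathbf w$. Let $X$ denote the labeled inputs and $Y$ their labels.

We define a reference distribution $q(Y|X)$ that does not depend on $\mathbf w$. On easy inputs it outputs all ones. On hard inputs it chooses token $1$ at prefix $\nu$ with probability $\psi(z/\alpha)$, where $z$ is the first coordinate of $(\xi(\nu,1)-\xi(\nu,2))/\sqrt2$. The correct token disagrees with the sign of $z$ only if $|z|\le|z'|\tan\alpha$, for an independent standard normal $z'$. The expected log loss of $q$ per hard token is therefore at most
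$$
\mathbb E[e^{-|z|/\alpha}]+\frac1\alpha\mathbb E\big[|z|\,\mathbb 1[|z|\le|z'|\tan\alpha]\big]\le\frac{2\alpha+\tan^2\alpha/\alpha}{\sqrt{2\pi}}\le2\alpha.
$$

Each of the following fails with probability at most $0.1$:

- all easy labels are all ones;
- the total log loss on hard labels is at most $20\alpha\kappa mL$, by Markov's inequality;
- $\Pr[Y|X]\ge q(Y|X)/10$, since $q(\cdot|X)$ sums to one.

Hence the event $\mathcal E=\{\Pr[Y|X]\ge e^{-d/50}/10\}$ has probability at least $0.7$. On $\mathcal E$, the posterior of $\mathbf w$ is pointwise at most $10e^{d/50}$ times the prior. For independent posterior draws $\mathbf w,\mathbf w'$, Hoeffding's inequality under the prior gives
$$
p:=\Pr[\langle\mathbf w,\mathbf w'\rangle>1/2]\le100\,e^{d/25-(d-1)/8}\le e^{-d/16}.
$$

If $\langle\mathbf w,\mathbf w'\rangle\le1/2$, the angle between the two targets is at least $\sin\alpha$. They then disagree at each prefix of a fresh hard input with probability at least $\sin\alpha/\pi\ge\alpha/4$. Let $\mu(\mathbf x)$ be the largest posterior probability of any output for such an input. Its square is at most the probability that two posterior draws give the same output. So, on $\mathcal E$,
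$$
\mathbb E_{\mathbf x}[\mu(\mathbf x)^2]\le p+(1-p)e^{-\alpha L/4}.\tag{9}
$$

**Part 2.** Take $\alpha=100\epsilon/(\kappa L)$. Then (8) holds and $\alpha L\le1$. Since $p\le1/2$, inequality (9) gives $\mathbb E_{\mathbf x}[\mu(\mathbf x)]\le1-\alpha L/32$ on $\mathcal E$. The error is at least $0.7\kappa\alpha L/32\ge2\epsilon$.

**Part 1.** Take $\alpha=12\ln(10T)/L\le1$. Then (8) holds, and the right side of (9) is at most $\beta:=2(10T)^{-3}$.

Draw $T$ unlabeled inputs in advance, and simulate the learner as follows. Answer queries on labeled inputs using their labels. Answer queries on other easy inputs as if the correct output were all ones. Answer all remaining queries with zero. This simulation depends on $\mathbf w$ only through $Y$.

Given $(X,Y)$, the unlabeled inputs, and the learner's randomness, each query on an unlabeled hard input is correct with probability at most $\max_i\mu(\mathbf x_i)$. Here the maximum is over the unlabeled hard inputs. On $\mathcal E$, it has expectation at most $\sqrt{T\beta}$. So, on $\mathcal E$, the probability that some such query is correct, or that the simulated predictor is correct on a fresh hard input, is at most
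$$
T\sqrt{T\beta}+\sqrt\beta\le0.1.
$$

The real and simulated runs coincide unless one of these queries is correct or an unlabeled easy input has a correct output other than all ones. The latter has probability at most $0.1$. The real predictor is therefore correct on a fresh hard input with probability at most $0.3+0.1+0.1=0.5$. Its error is at least $\kappa/2$. ∎
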